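# Diversity and Cooperation in Nonstochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents on a communication network, each playing its own $K$-armed nonstochastic bandit problem for $T$ rounds. No relation between the losses of different agents is assumed. The agents compete with assignments of actions to agents, and the diversity $r$ of an assignment is the number of distinct actions it uses. We give a single algorithm whose average per-agent regret, against all assignments at once, is $\widetilde{O}\big(\sqrt{r(1+\frac KN\alpha_{\le d})T}+d\big)$. Here $d$ is a delay parameter and $\alpha_{\le d}$ is the independence number of the $d$-th power of the network. On every connected network, for a suitable $d$ and $T\ge K^2$, this is minimax optimal up to logarithmic factors for every $r$ simultaneously. With $N\ge K$, for example, the same run has regret $\widetilde O(\sqrt T)$ against the best common action and $\widetilde O(\sqrt{KT})$ against the agents' personal best actions. We also prove that no algorithm can adapt in this way if it must tolerate dishonest agents. As a by-product, we obtain optimal model selection over the number of actions used by a policy in adversarial contextual bandits.

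## 1 Introduction

Learners benefit from sharing experience when the same action is good for many of them, but they rarely know whether this is the case. Ad servers in different markets may all do well with one auction configuration, or a handful may be needed, or each market may need its own. Pooling all observations is right in the first case and can cause linear regret in the others. Learning alone is always safe, but it forces every server to explore every configuration.

Cesa-Bianchi, Gentile, Mansour, and Minora (2016) quantified the value of cooperation when all agents face the same losses. Their Exp3-Coop algorithm has average welfare regret of order $\sqrt{(d+1+\frac KN\alpha_{\le d})T\ln K}$, compared with $\sqrt{KT}$ for isolated agents. In a footnote, they suggest that the weaker rate of Awerbuch and Kleinberg (2008) is caused by two features of that earlier model: agent-specific losses and dishonest agents. We ask what remains of cooperation when the losses are arbitrary and nobody knows how much the agents have in common.

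We compare the agents with maps $\pi$ from agents to actions, and write $r(\pi)$ for the size of the range of $\pi$. Our main result (Theorem 4) is an algorithm whose average regret satisfies, with high probability,
$$
R^{\rm coop}_T(\pi)=\widetilde O\left(\sqrt{r(\pi)\Big(1+\tfrac KN\alpha_{\le d}\Big)T}+d\right)\qquad\text{for all }\pi .
$$
For $r=1$ this matches or improves the Exp3-Coop rate, up to logarithmic factors, without assuming common losses. On a clique it is optimal for each $r$, even among algorithms that are told $r$ (Theorem 5). Dishonesty, in contrast, has a polynomial price. An algorithm that gives every set of honest agents regret $\widetilde O(\sqrt T)$ against a common action must pay $\widetilde\Omega(r\sqrt T)$, instead of $\sqrt{rT}$, against diversity $r$ (Theorem 6).

Standard reductions do not give this bound. There are at least $2^N$ assignments with $r\le2$, so the Exp4 bound for this class is no better than learning alone. A doubling trick on $r$ meets two further obstacles. Regret against an unexplored action cannot be observed. Moreover, exploring at the rate suited to a large $r$ spoils the bound for small $r$.

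Our solution has two parts. In the first, called Scout, each agent learns over a small random sample of actions. It tests a second sample and votes for actions that outperform it, and actions with many votes are sampled more often by everyone. In the second, two copies of Scout share the rounds. The second copy may follow the first, and it concentrates its search according to a random ranking of the actions. We show that if the first copy falls too far behind an assignment of *any* diversity, then the second copy visibly beats the first. This gain both signals that more exploration is needed and pays for it.

## 2 Additional Related Work

For common losses, Bar-On and Mansour (2019) obtain individual regret bounds. Yi and Vojnović (2023) and Qiu, Zhang, and Cesa-Bianchi (2026) allow agent-specific losses, but compete with one action for the network-average loss. Awerbuch and Kleinberg (2008) assume that honest agents form coalitions with equal expected losses, and their bound is linear in the number of coalitions. Christiano (2016) studies robust collaboration with full information.

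The closest stochastic model is the context-lumpable bandit, in which $S$ contexts form $r$ blocks with identical mean rewards. Lee et al. (2023) prove regret $\widetilde O(\sqrt{r^3(S+K)T})$ and ask whether $\sqrt{r(S+K)T}$ is attainable; see Lu and Zhang (2026) on the optimal regret in that model. Corollary 7 attains this rate with no stochastic assumption, no block structure, and no knowledge of $r$. Sequences of tasks with few optimal arms are studied by Azizi et al. (2022).

Adapting to the comparator is often impossible with bandit feedback (Lattimore, 2015; Marinov and Zimmert, 2021). The closest positive result in spirit is that of Zhang (2026), who adapts to an unknown number of switches against an oblivious adversary by means of auxiliary learners. We claim no novelty for the principle of paying for exploration with negative regret, which is central to Agarwal et al. (2017).

Scout also borrows ideas. Random pools, pruning against a switching benchmark, and logarithmic merging appear in low-memory learning with experts (Peng and Zhang, 2023; Peng and Rubinstein, 2023). The merging scheme goes back to Bentley and Saxe (1980). The leave-one-out argument follows the sampling lemma of Gärtner and Welzl (2001).

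## 3 Preliminaries

This section contains two facts about a single agent. All proofs are in the appendices. Let $A=\{1,\dots,K\}$ with $K\ge2$, let $\delta\in(0,1/2]$, and set
$$L=\lceil C_0\ln(NKT/\delta)\rceil,\qquad \tau=L^{16}T .$$
Here $C_0$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ do not depend on it. We have not optimized the powers of $L$.

Consider an agent with at most $T$ *slots*, whose losses $\ell_t(s)\in[0,1]$ may depend on the past. Slot $s$ has a tolerance $B_s\ge B$, a rate $\eta_s=3L/B_s$, and initial weight $w_1(s)=1$. Let
$$p_t(s)\propto\eta_sw_t(s),\qquad q_t(s)=\tfrac12p_t(s)+4\eta_s,\qquad f_t=\sum_sp_t(s)\ell_t(s).$$
We call $f_t$ the *baseline loss*. In each round the agent selects at most one slot, selecting $s$ with probability $q_t(s)$. It sets $\hat\ell_t(s)=\ell_t(s)\mathbb I\{s\text{ selected}\}/q_t(s)$ and $\hat f_t=\sum_sp_t(s)\hat\ell_t(s)$, and updates
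$$
w_{t+1}(s)=1+w_t(s)\Big(1+\eta_s\big(\hat f_t-\hat\ell_t(s)\big)\Big)\exp\big(4\eta_s^2/q_t(s)\big).\tag{1}
$$
This combines ML-Prod (Gaillard et al., 2014), weight sharing (Herbster and Warmuth, 1998), and the optimistic bias of Exp3.P (Auer et al., 2002).

**Lemma 1.** *Suppose $B\le T$ and $\sum_s\eta_s\le B/(50T)$. For each slot $s$ and interval $I\subseteq\{1,\dots,T\}$, with probability at least $1-e^{-L}$,*
$$\sum_{t\in I}\big(f_t-\ell_t(s)\big)\le B_s .$$

The second fact is deterministic. A *curve* is a finite sequence $x(0)=0,x(1),\dots$ with increments in $[0,1]$. For any sequence, write $x(a,b]=x(b)-x(a)$. A curve $x$ is *$B$-exposed* by a family $\mathcal U$ of curves if there are a curve $F$ and a time $n$ such that:

- (E1) $F(a,b]\le y(a,b]+B$ for all $y\in\mathcal U$ and $a\le b\le n$;
- (E2) $x(a)\le F(a)+50B$ for all $a\le n$;
- (E3) $F(a,n]\ge x(a,n]+20B$ for some $a\le n$.

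Thus some learner keeps up with $\mathcal U$ on every interval, yet loses an interval to $x$ before getting far ahead of $x$. A curve exposed by $\mathcal U$ is exposed by every subfamily of $\mathcal U$.

**Lemma 2.** *Let $B\ge1$. In any finite indexed family of curves of equal length, at most $212$ members are $B$-exposed by the remaining members.*

## 4 The Cooperative Setting with Agent-Specific Losses

The agents are the $N$ vertices of a connected graph $G=(V,E)$. An oblivious adversary fixes losses $\ell_t(i,v)\in[0,1]$. In round $t$, agent $v$ plays $I_t(v)$, observes $\ell_t(I_t(v),v)$, and may broadcast a message. The message reaches agents at distance $s\le2d$ at the end of round $t+s$. For $\pi:V\to A$, define
$$
R_t(i,v)=\sum_{u\le t}\big(\ell_u(I_u(v),v)-\ell_u(i,v)\big),\qquad R_T^{\rm coop}(\pi)=\frac1N\sum_vR_T(\pi(v),v).
$$

Fix a maximal independent set of the $d$-th power of $G$, and attach each agent to a member within distance $d$. This partitions $V$ into at most $\alpha_{\le d}$ *cells*. Within a cell, every message arrives in at most $D=2d$ rounds. We assume that the agents know $T$, $L$, $d$, and their own cell. Cells act independently. When describing and analyzing one cell, we let $N$ denote its size and leave $L$ unchanged.

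For use in Section 6, the analysis of a cell allows *intermittent* agents. The game then has at most $NT$ rounds, and each agent is active in a fixed set of at most $T$ of them. An inactive agent has zero losses and only processes messages.

### 4.1 The Scout algorithm

Scout takes a *price* $\rho$ and a *ranking*, which is a bijection $\sigma:A\to\{1,\dots,K\}$. It may also play an extra *default action* $0$, with oblivious losses $\ell_t(0,v)\in[0,1]$. If $\rho\ge T$, it plays arbitrarily. Otherwise, let
$$
B=\frac{\rho}{50L^2},\qquad M=L\left\lfloor\frac{B^2}{169L^5T}\right\rfloor,\qquad B_k=2^kB,\qquad M_k=2^kM .
$$
The *scales* are the integers $k\ge0$ with $B_k\le T$.

> **The Scout Algorithm**
>
> **Public state.** A *token* is a copy of an action. Tokens are stored in *groups* at levels $l=0,\dots,\lfloor\log_2K\rfloor$.
>
> 1. An inserted token forms a group of size one. Whenever two groups at one level have equal size, they are replaced by their union. A *shelf* is a pair (level $l$, size $2^b$) with $b\le l+1$, so it holds at most one group.
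> 2. Initially, a token of each action $i$ is inserted at level $\lfloor\log_2\sigma(i)\rfloor$.
> 3. A *vote* names a group, a scale, and a token. Votes cast in round $t$ are counted in a fixed order at the end of round $t+D$, if their group still exists.
> 4. For each group $g$, scale $k$, and integer $m\ge0$, the first $\lfloor|g|/(4L^3)\rfloor$ tokens to reach $2^m$ counted votes for $(g,k)$ are *promoted*. After the round's count, each promotion at level $l$ inserts a new token of the same action at level $l-1$.
>
> **Private state.** Each agent has one slot of tolerance $B$ holding action $0$. For each shelf and scale $k$, it also has $M_k$ slots of tolerance $B_k$ and $M_k$ *probes*. When a new group occupies a shelf, every slot and probe of that shelf draws an independent uniform token of the group. On an empty shelf, slots hold action $0$ and probes are never selected.
>
> **In each active round,** the agent makes exactly one of the following choices.
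>
> - It selects slot $s$ with probability $q_t(s)$, and plays its action.
> - It selects a given probe of scale $k$ with probability $\gamma_k(a)=10L^2(a+B_k)/B_k^2$, where this is the agent's $a$-th active round since the probe's group was created. It plays the probe's token, or draws from $p_t$ if the probe has stopped.
> - With the remaining probability, it selects nothing and plays an action drawn from $p_t$.
>
> It then applies update (1). Each running probe, with token $j$, computes
> $$\hat\Phi(a)=\sum_{b=1}^a\left(\hat f_b-\frac{\ell_b(j)\,\mathbb I\{\text{probe selected at age }b\}}{\gamma_k(b)}\right),$$
> where rounds are indexed by the age of the group. If $\hat\Phi(a)<-49B_k$, the probe stops. Otherwise, if $\hat\Phi(a)-\min_{0\le b\le a}\hat\Phi(b)\ge22B_k$, it votes for $j$ and stops.

**Theorem 3.** *Run Scout in one cell with $\rho\ge\max\{\sqrt\tau,\,50L^2(D+1)\}$. With probability at least $1-e^{-L/2}$, the following hold in every round $t$.*

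*(a) $R_t(0,v)\le\rho$ for every agent $v$.*

*(b) Let $\Gamma_t=\sum_v\big(\rho-R_t(0,v)\big)$. For every $i\in A$ and $\Delta\ge\rho$,*
$$
\sum_v\big(R_t(i,v)-\Delta\big)_+\le\frac\tau\rho\left(\sigma(i)+\min\Big\{N,\frac{\Gamma_t}\Delta\Big\}\right).
$$

**Remark.** Taking $\Delta=\rho$ and summing over the range of $\pi$ gives
$$
\sum_vR_t(\pi(v),v)\le N\rho+r(\pi)\,\frac{\tau(N+K)}\rho.\tag{2}
$$
Each value of $\rho$ makes this optimal for one order of magnitude of $r$. Adaptation will come from the two refinements that (2) discards. The bound in (b) is smaller for actions of small rank, and it is smaller when Scout has gained little over the default.

## 5 Cooperation without Knowing the Diversity

> **The Scout2 Algorithm**
>
> **Init:** $\rho=\rho_0=\sqrt{\tau(1+K/N)}+50L^2(D+1)$.
>
> **In each epoch,** start two fresh copies of Scout with price $\rho$. Copy 1 uses a fixed ranking, and its default is action $1$. Copy 2 uses a uniformly random ranking, and its default is the action that copy 1 proposes to the same agent in the same round.
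>
> 1. Each active agent $v$ obtains proposals $J_t(v)$ and $J'_t(v)$ from the two copies, and then draws a fair bit $\xi_t(v)$.
> 2. It plays $J_t(v)$ if $\xi_t(v)=1$, and $J'_t(v)$ otherwise. The copy it followed receives the observed loss. The other copy receives loss $0$.
> 3. It broadcasts the bit and the loss. Let $X_t$ be the total loss incurred in this epoch when following copy 1, minus the total incurred when following copy 2.
> 4. The epoch ends $D$ rounds after the first round with $X_t\ge20N\rho$. Then $\rho$ is doubled.

An epoch with $20\rho>T$ cannot end, so there are at most $L$ epochs. One agent can draw and broadcast all rankings before the first epoch, at a cost of $D+1$ rounds.

**Theorem 4.** *Run Scout2 in every cell of $G$. For arbitrary oblivious losses, with probability at least $1-\delta$, every $\pi:V\to A$ satisfies*
$$
R_T^{\rm coop}(\pi)=O\left(L^{10}\sqrt{r(\pi)\Big(1+\frac KN\alpha_{\le d}\Big)T}+L^2d\right).
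$$

**Remark.** Connected graphs satisfy $\alpha_{\le d}\le\lceil2N/(d+2)\rceil$ (Cesa-Bianchi et al., 2016). Let $d$ be the smaller of $2K$ and the diameter of $G$. The bound becomes $\widetilde O(\sqrt{r(1+K/N)T})$ as soon as $T\ge d^2/4$. Since $r\le\min\{N,K\}$, we always have $r(1+K/N)\le2K$. The agents therefore keep the noncooperative rate against their personal best actions.

The next result shows that knowing $r$ would improve only the logarithmic factors.

**Theorem 5.** *Let $1\le r\le\min\{N,K\}$. For every algorithm, even with instantaneous communication, there are oblivious losses such that*
$$\mathbb E\max_{\pi:\,r(\pi)\le r}R_T^{\rm coop}(\pi)=\Omega\Big(\min\big\{T,\sqrt{r(1+K/N)T}\big\}\Big).$$

In Scout2, the gains of some agents pay for the exploration of others. This is legitimate for average welfare regret, and it cannot be avoided.

**Theorem 6.** *Let $2\le r\le K$ and $r\le R_1\le(r-1)\sqrt T/36$. Suppose an algorithm satisfies $\mathbb E\sum_{v\in H}R_T(1,v)\le NR_1$ for all oblivious losses and all $H\subseteq V$. Then for some oblivious losses and some $\pi$ with $r(\pi)\le r$,*
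$$\mathbb E\,R_T^{\rm coop}(\pi)\ge\frac{(r-1)T}{640R_1}.$$

The hypothesis holds for any algorithm that guarantees average regret $R_1$ to every set $H$ of honest agents, because the other agents may simply follow the protocol. Dishonesty thus rules out the simultaneous guarantee of Theorem 4, however large $N$ is.

**Remark.** Obliviousness is also necessary. Let $T\le(K-1)/2$ and give action $1$ loss $1/2$. For every other pair $(i,v)$, let the loss be one fixed fair bit up to the first time $v$ plays $i$, and $1/2$ afterwards. Peng and Rubinstein (2023) use a similar device. Each agent has expected loss $T/2$. At least half of the pairs are never played, and their bits remain fair. For a uniform $i\ne1$, the best assignment into $\{1,i\}$ therefore wins by at least $T/8$ per agent in expectation.

## 6 Contextual Bandits (for a Single Agent)

Suppose that one learner sees a context $c_t\in\{1,\dots,S\}$, plays $I_t\in A$, and observes $\ell_t(I_t)$. Contexts and losses are fixed in advance and are otherwise arbitrary.

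**Corollary 7.** *There is an algorithm such that, with probability at least $1-\delta$, every policy $\pi:\{1,\dots,S\}\to A$ satisfies*
$$\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(\pi(c_t))\big)=O\Big(\ln^{11}(SKT/\delta)\sqrt{r(\pi)(S+K)T}\Big).$$
*Up to the logarithmic factor, this is the minimax regret against policies of diversity at most $r$ whenever $2\le r\le\min\{S,K\}$ and $T\ge r(S+K)$.*

## 7 Conclusions and Open Questions

Honest agents can obtain the optimal benefit of cooperation without any assumption on, or knowledge of, how much they have in common. Three questions remain.

1. Our logarithmic factors are large. Is any logarithmic price for not knowing $r$ necessary?
2. Scout2 uses a known partition into cells, whereas Exp3-Coop needs no knowledge of the graph. Can the partition be avoided?
3. Theorem 6 uses a constant fraction of dishonest agents. How many can be tolerated before Theorem 4 fails?

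## Appendix A. Proofs from Section 3

We use the maximal Azuma–Hoeffding inequality and two other standard bounds.

First, a martingale that starts at $0$, with increments at most $c$ and total conditional variance at most $V$, ever reaches $x$ with probability at most $\exp(-x^2/(2V+2cx/3))$ (Freedman, 1975).

Second, let $Y_1,Y_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. Each of the inequalities
$$
\sum_{m\le n}Y_m\le2\sum_{m\le n}\mu_m+L,\qquad\sum_{m\le n}\mu_m\le2\sum_{m\le n}Y_m+2L\tag{3}
$$
holds for all $n$ with probability at least $1-e^{-L}$, because $\exp\sum(Y_m-2\mu_m)$ and $\exp\sum(\mu_m/2-Y_m)$ are supermartingales. For fixed $n$, (3) also holds for sampling without replacement, with $\mu_m$ the population mean. Indeed, a convex function of the sum then has no larger expectation than under sampling with replacement (Hoeffding, 1963, Theorem 4).

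**Proof of Lemma 1.** Fix $s$ and write $x=f_t-\ell_t(s)$, $\hat x=\hat f_t-\hat\ell_t(s)$, $\eta=\eta_s$, and $q=q_t(s)$. Since $0\le\hat f_t\le2$ and $q\ge4\eta$,
$$\mathbb E_t\hat x=x,\qquad\eta\hat x\ge-\tfrac14,\qquad\mathbb E_t\hat x^2\le2+1/q\le3/q .$$
For $z\ge-1/4$ we have $(1+z)^{-1}\le1-z+\frac43z^2$. Hence the multiplier $m_t(s)=(1+\eta\hat x)e^{4\eta^2/q}$ satisfies
$$\mathbb E_t\big[e^{\eta x}/m_t(s)\big]\le1.\tag{4}$$

Let $W_t=\sum_sw_t(s)$. Since $4\eta^2/q\le\eta\le1/50$, we have $m_t(s)\le1+\eta\hat x+5\eta^2/q$. By the definition of $p_t$, the terms $w_t(s)\eta_s\hat x$ sum to zero over $s$. Using $q_t\ge p_t/2$ and $\max_s\eta_s\le3L/B$,
$$
W_{t+1}\le T+W_t+10\Big(\sum_s\eta_s\Big)\sum_s\eta_sw_t(s)\le T+(1+L/T)W_t .
$$
All weights therefore lie between $1$ and $T(T+1)e^L\le e^{2L}$. As $w_{t+1}(s)\ge w_t(s)m_t(s)$, this gives $\prod_{t\in I}m_t(s)\le e^{2L}$. By (4) and Markov's inequality, $\eta_s\sum_{t\in I}(f_t-\ell_t(s))\le3L$ with probability at least $1-e^{-L}$. ∎

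**Proof of Lemma 2.** Choose a witness $(F_j,n_j)$ for each exposed member $j$. We may assume that there are at least three such members. Let $x$ have the largest $n_j$ and $y$ the second largest. Put $Z=y-F_x$ on $\{0,\dots,n_y\}$. By (E1) and (E2),
$$y(a)\le F_y(a)+50B\le x(a)+51B\le F_x(a)+101B,$$
so $Z\le101B$. Property (E1) of $F_x$ gives $Z(a,b]\ge-B$. Thus the running maximum $Z^*$ satisfies $Z^*-B\le Z\le Z^*$.

Let $j\notin\{x,y\}$ be exposed. For $a\le b\le n_j$, apply (E1) first to $F_j$ and then to $F_x$:
$$
F_j(a,b]\le y(a,b]+B=F_x(a,b]+Z(a,b]+B\le j(a,b]+Z^*(a,b]+3B.\tag{5}
$$
For $m=0,\dots,20$, call the first time at which $Z^*\ge5mB$ a *marker*, if it exists. The steps of $Z^*$ are at most $1$. Hence $Z^*$ rises by at most $5B+1\le6B$ on an interval with no marker in its interior. By (5), $F_j-j$ rises by at most $9B$ on such an interval.

The interval in (E3) for $j$ must therefore contain a marker. Trim it to its first and last markers. On the trimmed interval, $F_j-j$ still rises by at least $2B$. By (E1), $j$ has a strictly smaller increment there than every other member. So a pair of markers determines $j$, and there are at most $\binom{21}2+2=212$ exposed members. ∎

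## Appendix B. Proofs from Section 4.1

**Proof of Theorem 3.** Both claims are trivial if $\rho\ge T$, so assume $\rho<T$. The hypotheses give
$$B\ge D+1,\qquad M\ge2400L,\qquad\frac{B^2}{338L^4T}\le M\le\frac{B^2}{169L^4T}.\tag{6}$$

*Step 1: the algorithm is well defined.* There are fewer than $L$ scales, and fewer than $L$ attainable thresholds $2^m$. A group $g$ therefore makes at most $|g|/(4L)$ promotions.

Let $n_l$ be the number of tokens ever inserted at level $l$. We show by downward induction that $n_l\le2^{l+1}$. This holds at the highest level. If it holds at level $l+1$, each token there belongs to at most $L$ groups over time, and so $n_l\le2^l+n_{l+1}/4\le2^{l+1}$. Groups at level $0$ are too small to promote anything. Consequently there are at most $L^2$ shelves, and at most $8K$ groups are ever created.

By (6), an agent has at most $T$ slots and at most $T$ probes. Also
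$$\sum_s\eta_s\le\frac{3L^4M}B\le\frac B{50T},\qquad\sum_{\rm probes}\gamma_k(a)\le L^2\sum_kM_k\frac{20L^2T}{B_k^2}\le\frac{40}{169}.$$
So the selection probabilities sum to less than one, and Lemma 1 applies.

Suppose that a token of $g$ has not been promoted from $g$, and has $z\ge1$ of the $Z$ counted votes for $(g,k)$. Take $2^m\le z<2^{m+1}$. Counting this token, more than $|g|/(4L^3)$ tokens have reached $2^m$ votes. Hence
$$|g|\,z\le8L^3Z,\tag{7}$$
which also holds when $z=0$.

Below we invoke polynomially many events, in $NKT$ and $L$, each failing with probability $O(e^{-L})$. Groups are indexed in order of creation, and bounds for a group are applied conditionally on the history at its creation. All these events hold together with probability at least $1-e^{-L/2}$, and we work on their intersection. They include Lemma 1 for every agent, slot, and interval.

*Step 2: virtual tests.* For every probe and *every* token $j$ of its group, define $\hat\Phi$ and the stopping rule as if the probe held $j$. Call this a *virtual test*. The real test is the virtual test of the token actually drawn. Let $\Phi(a)=\sum_{b\le a}(f_b-\ell_b(j))$. We claim that, throughout the life of the group,
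$$|\hat\Phi(a)-\Phi(a)|\le B_k.\tag{8}$$

The martingale $\sum(\hat f_b-f_b)$ leaves $[-B_k/2,B_k/2]$ with probability at most $2e^{-B_k^2/(8T)}\le2e^{-L}$. The rest of the error is a martingale with increments at most $B_k/(10L^2)$ in absolute value. Its total variance is at most $\sum_{b\le T}1/\gamma_k(b)\le B_k^2/(10L)$. By Freedman's inequality, it leaves the same interval with probability at most $2e^{-L}$. This proves (8).

*Step 3: the cost of exploration.* The conditional expected loss of an agent exceeds $f_t$ by at most
$$4\sum_s\eta_s+\sum_{\text{running probes}}\gamma_k(a)\big(\ell_t(j)-f_t\big).$$
Consider a real test that has run for $n$ active rounds. By (8) and the stopping rule, $\Phi(a)\le23B_k$ for $a<n$, and $\Phi(n)\ge-51B_k$. Set $\gamma_k(0)=0$. Since $\gamma_k$ increases, summation by parts bounds the contribution of this test by
$$
\sum_{a=1}^n\big(\gamma_k(a)-\gamma_k(a-1)\big)\big(\Phi(a-1)-\Phi(n)\big)\le\gamma_k(n)\min\{n,74B_k\}\le\frac{750L^2n}{B_k}.
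$$
The successive tests of one probe last at most $T$ active rounds in total. All probes together thus contribute at most $750L^5MT/B\le5LB$. The slots contribute at most $B$. By Azuma's inequality, the realized loss never exceeds the sum of its conditional expectations by more than $B$. Therefore, for all $t$ and $i\in A\cup\{0\}$,
$$R_t(i,v)\le7LB+\sum_{u\le t}\big(f_u(v)-\ell_u(i,v)\big).\tag{9}$$
Part (a) follows from (9) and Lemma 1 for the default slot.

*Step 4: each agent casts few votes.* Fix an agent, a group $g$, and a scale $k$. Identify each token with the agent's cumulative loss curve for it, starting at the creation of $g$. Because the losses are oblivious, these curves are fixed before the slots and probes draw their tokens.

If a probe votes, its token is $B_k$-exposed by the $M_k$ slot tokens. The witness is the cumulative baseline loss: (E1) is Lemma 1, while (E2) and (E3) follow from (8).

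Split the slots into $L$ batches of size $m=M_k/L$. By Lemma 2 and exchangeability, a fresh uniform token is exposed by a given batch with probability at most $212/(m+1)$. By Markov's inequality, the batch exposes more than a fraction $577/m$ of $g$ with probability at most $1/e$. The batches are independent, and a token exposed by all the slots is exposed by each batch. So, except with probability $e^{-L}$, the slots expose at most a fraction $577/m$ of $g$. By (3), at most $1200L$ of the $M_k$ probes hold exposed tokens. Hence the agent casts at most
$$1200L\le M_k/2\tag{10}$$
votes for $(g,k)$.

*Step 5: votes imply gains.* Fix $g$, $k$, and a round $u$ in the life of $g$. Call a token a *winner* for $v$ if its loss is smaller than that of action $0$ by at least $19B_k$, on some interval between the creation of $g$ and round $u$. Let $n_{\rm slot}$ count the agents with a winner in a slot of $(g,k)$, and let $n_{\rm probe}$ count those with a winner in a probe. These are sums of independent indicators with the same means. By (3), $n_{\rm probe}\le4n_{\rm slot}+5L$.

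A token that receives a vote by round $u$ beats the voter's baseline by $20B_k$ on some interval. By Lemma 1 for the default slot, it is a winner for the voter.

If $v$ has a winner in a slot, then its baseline beats action $0$ by $18B_k$ on that interval. Let $t\ge u$. On each of the two remaining parts of $[1,t]$, the baseline loses at most $B$ to action $0$. By (9),
$$R_t(0,v)\le7LB+2B-18B_k\le\rho-B_k.$$
Together with (a), this gives $n_{\rm slot}\le\Gamma_t/B_k$. By (10), the number $Z$ of votes cast for $(g,k)$ by round $u$ satisfies
$$Z\le1200L\min\{N,\ 4\Gamma_t/B_k+5L\}\qquad\text{for all }t\ge u.\tag{11}$$

*Step 6: virtual votes produce real votes.* The groups, weights, selections, and virtual tests depend on the tokens held by probes only through the real votes. We can therefore generate them while revealing those tokens lazily. Whenever the virtual test of $j$ votes, in a probe that has not yet cast a real vote, we *query* whether the probe holds $j$. If so, the probe votes. Simultaneous queries are made in a fixed order.

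Given everything generated so far, the token of the queried probe is uniform among those not yet queried for it. Each query thus succeeds with conditional probability at least $1/|g|$. Let $Q$ be the number of queries about $(g,k,j)$ so far, and $z$ the number of real votes for it. By (3), at all times,
$$Q\le2|g|(z+L).\tag{12}$$

*Step 7: proof of (b).* Fix $i$, $t$, and $\Delta\ge\rho$, and put $\Delta'=\Delta/(50L^2)\ge B$. Follow the initial token of $i$ through merges. When the followed token is promoted, switch to the new token. This divides $[1,t]$ into at most $L^2$ segments. Each segment starts at the creation of a group $g$ containing the followed token $j$, and $|g|\le2\sigma(i)$ by Step 1.

Consider a segment $(u_0,u_1]$ and let $u=u_1-D-1$. Let $x_v$ be the baseline loss of $v$ on $(u_0,u]$ minus the loss of $i$ there, with $x_v=0$ if $u\le u_0$. By (6) and (9),
$$\big(R_t(i,v)-\Delta\big)_+\le\sum_{\rm segments}(x_v-48\Delta')_+.\tag{13}$$

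Suppose $x_v>48\Delta'$. Let $y=x_v-\min\Phi$, where $\Phi$ belongs to $v$ and $j$ and the minimum runs up to round $u$. Then $x_v\le y\le T$. Choose the scale $k$ with $24B_k\le y<48B_k$. We have
$$B_k>\Delta',\qquad x_v<48B_k,\qquad\min\Phi>-48B_k.$$
By (8), none of the $M_k$ virtual tests of $j$ at this agent and scale stops silently by round $u$, and all of them vote by then. By (10), at least $M_k/2$ of these probes are queried about $j$ by round $u$.

Let $h_k$ be the number of agents assigned scale $k$ in this way. At the end of round $u_1-1$, the counted votes are exactly those cast by round $u$, and $j$ has not been promoted from $g$. Combining (12), (7), and (11), for $B_k>\Delta'$,
$$
\tfrac12h_kM_k\le16L^3Z+4L\sigma(i)=O(L^6)\Big(\sigma(i)+\min\{N,\Gamma_t/\Delta\}\Big).
$$
The segment contributes at most $\sum_k48B_kh_k$ to the sum of (13) over agents. By (6), $B_k/M_k=B/M=O(L^6T/\rho)$. Summing over at most $L$ scales and $L^2$ segments gives (b) with $O(L^{15})T$ in place of $\tau$. This is at most $\tau$ when $C_0$ is large enough. ∎

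## Appendix C. Proofs from Section 5

**Proof of Theorem 4.** Consider one cell and one epoch, and condition on the past. Count rounds from the start of the epoch. For the analysis, let both copies continue to the end of the game, even if the epoch ends earlier.

*Step 1: comparing the copies.* Given all the bits $\xi$, copy 1 faces the oblivious losses $\xi_t(v)\ell_t(i,v)$. Given also the randomness of copy 1, copy 2 faces the oblivious losses $(1-\xi_t(v))\ell_t(i,v)$, with default losses $(1-\xi_t(v))\ell_t(J_t(v),v)$. So Theorem 3 applies to both. Write $R^{(1)}$ and $R^{(2)}$ for their regrets, and $\Gamma_t$ for the quantity in Theorem 3 for copy 2. Put $R^{(c)}_t(\pi)=\sum_vR_t^{(c)}(\pi(v),v)$. The total regret in the epoch is $R_t^{(1)}(\pi)+R_t^{(2)}(\pi)$.

By Azuma's inequality, each martingale
$$\sum_{u\le t}(2\xi_u(v)-1)\ell_u(i,v)\qquad\text{or}\qquad\sum_{u\le t}(2\xi_u(v)-1)\ell_u(J_u(v),v)$$
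stays within $\sqrt{2LT}\le\rho$ of zero, except with probability $2e^{-L}$. On these events, for all $t$ and $\pi$,
$$
\big|R_t^{(1)}(\pi)-R_t^{(2)}(\pi)-X_t\big|\le N\rho,\qquad0\le\Gamma_t\le X_t+2N\rho.\tag{14}
$$
The quantity $X_t$ moves by at most $N$ per round, and $D+1\le\rho$. Thus $X_t\le21N\rho$ and $\Gamma_t\le23N\rho$ throughout the epoch. At the end of a completed epoch, $X_t\ge19N\rho$.

Fix $r\le N$ and let $\rho_*=\sqrt{r\tau(1+K/N)}$. We bound the regret against all $\pi$ with $r(\pi)\le r$.

*Step 2: epochs with $\rho\ge\rho_*$.* By (2), $R^{(1)}_t(\pi)\le2N\rho$. By (14), the regret in the epoch is at most $5N\rho-X_t$. This is always at most $7N\rho$, and it is at most $-14N\rho$ if the epoch is completed.

If there are two or more such epochs, the next to last one pays for the last, and their total regret is nonpositive. If there is only one, its price is at most $\max\{\rho_0,2\rho_*\}$. These epochs therefore contribute at most
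$$7N\max\{\rho_0,2\rho_*\}.\tag{15}$$

*Step 3: epochs with $\rho<\rho_*$.* Fix $t$ and define
$$b(i,v)=R^{(2)}_t(i,v)-R_t^{(2)}(0,v)=\sum_{u\le t}(1-\xi_u(v))\big(\ell_u(J_u(v),v)-\ell_u(i,v)\big).$$
Let $\pi^*$ maximize $\sum_vb(\pi(v),v)$ subject to $r(\pi)\le r$, with a fixed rule for ties. Put $n=\lceil K\rho/\rho_*\rceil\le K$. For $i$ in the range of $\pi^*$, let $V_i$ be its preimage and set
$$
y_i=\sum_{v\in V_i}\big(b(i,v)-\rho_*\big)-\frac{23N\tau}{\rho_*},\qquad z_i=\min\left\{1,\frac{(y_i-n\tau/\rho)_+}{24N\rho}\right\}.
$$
Set $z_i=0$ for the other actions.

The numbers $z_i$ depend only on the bits $\xi$ and on copy 1. They are therefore independent of the ranking $\sigma$ of copy 2. By (3) for sampling without replacement, with probability at least $1-e^{-L}$,
$$\frac nK\sum_iz_i\le2\sum_{i:\,\sigma(i)\le n}z_i+2L.\tag{16}$$
We require this for all $t$ and $r$.

Now let $t$ lie in the epoch. Put $g_i=\sum_{v\in V_i}(\rho-R^{(2)}_t(0,v))$. By Theorem 3(a), $g_i\ge0$ and $\sum_ig_i\le\Gamma_t\le23N\rho$. Theorem 3(b) with $\Delta=\rho_*$ gives
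$$y_i\le g_i+\sigma(i)\,\tau/\rho.\tag{17}$$
Since $K\tau/\rho\le N\rho$, we get $y_i\le24N\rho$, so the truncation in $z_i$ has no effect. Inequality (17) also gives $z_i\le g_i/(24N\rho)$ whenever $\sigma(i)\le n$. The sum on the right of (16) is thus at most $1$. Using $K/n\le\rho_*/\rho$,
$$\sum_iy_i\le\frac{rn\tau}\rho+48(L+1)N\rho_* .$$

Because $r\le N$ and $\tau\le\rho^2$, we have $rn\tau/\rho\le rK\tau/\rho_*+r\tau/\rho\le2N\rho_*$. We also have $r\tau\le\rho_*^2$. Hence
$$\sum_vb(\pi^*(v),v)\le N\rho_*+\frac{23rN\tau}{\rho_*}+\sum_iy_i=O(LN\rho_*).$$
By the choice of $\pi^*$ and Theorem 3(a), $R_t^{(2)}(\pi)=O(LN\rho_*)$ for every $\pi$ with $r(\pi)\le r$. By (14), the regret in the epoch is at most $2R_t^{(2)}(\pi)+22N\rho=O(LN\rho_*)$.

*Step 4: summation.* There are at most $L$ epochs. Adding (15) and the initial $D+1$ rounds, the total regret of a cell of size $N_c$ is
$$O\Big(L^{10}\sqrt{r(\pi)N_c(N_c+K)T}+L^2N_cD\Big).\tag{18}$$
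For $C_0$ large enough, a union bound over cells, epochs, and the events above gives failure probability at most $\delta$. Finally, for the whole network, the Cauchy–Schwarz inequality gives $\sum_c\sqrt{N_c(N_c+K)}\le\sqrt{N(N+K\alpha_{\le d})}$. Dividing by $N$ completes the proof. ∎

**Proof of Theorem 5.** Auer et al. (2002, Theorem 5.1) give, for all $k\ge2$ and $n\ge1$, a distribution over $k$-armed loss sequences of length $n$ under which every bandit algorithm has expected regret at least $\frac1{20}\min\{n,\sqrt{kn}\}$.

Form $r$ disjoint sets of $m=\lfloor N/r\rfloor$ agents, and give any remaining agents zero losses. For each set, draw an independent hard $K$-armed sequence of length $mT$, and deal $m$ consecutive vectors to its members in each round. A single bandit player can run the cooperative algorithm on one such sequence by simulating the others. The expected average regret is therefore $\Omega(\min\{T,\sqrt{rKT/N}\})$.

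If $r\ge2$, we may instead give each agent an independent hard $r$-armed sequence, with the other actions duplicating action $1$. The same simulation gives $\Omega(\min\{T,\sqrt{rT}\})$. If $r=1$, independent fair bits common to all agents give $\Omega(\sqrt T)$. Take the larger of the two bounds, and fix a loss table that attains the expectation. ∎

**Proof of Theorem 6.** We adapt the construction of Lattimore (2015). Let $\varepsilon=(r-1)/(160R_1)\le1/8$. Independently for each agent, let $\pi(v)=1$ with probability $1/2$, and otherwise let $\pi(v)$ be uniform on $\{2,\dots,r\}$. The losses are independent Bernoulli variables. Action $1$ has mean $1/2-\varepsilon$, action $\pi(v)$ has mean $1/2-2\varepsilon$ if $\pi(v)\ne1$, and all other actions have mean $1/2$.

Pick $v$ uniformly. Let $n_j$ count its plays of $j$, and let $\mathbb P_j$ be the law of $v$ and the interaction given $\pi(v)=j$. The hypothesis with $H=\pi^{-1}(1)$ gives $\frac\varepsilon2\sum_{j\ne1}\mathbb E_1n_j\le R_1$. So the average $\bar n$ of $\mathbb E_1n_j$ over $j=2,\dots,r$ satisfies $\bar n\le T/4$ and $5\varepsilon^2\bar n\le1/16$.

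By the chain rule, $\mathrm{KL}(\mathbb P_1\|\mathbb P_j)\le10\varepsilon^2\,\mathbb E_1n_j$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_jn_j$ is at most $\bar n+T\sqrt{5\varepsilon^2\bar n}\le T/2$. An agent with $\pi(v)\neq1$ thus has expected regret at least $\varepsilon T/2$, and the other agents have nonnegative expected regret. Hence $\mathbb E R_T^{\rm coop}(\pi)\ge\varepsilon T/4$. Fix a loss table and an assignment that attain this expectation. ∎

## Appendix D. Proofs from Section 6

**Proof of Corollary 7.** For $k=0,\dots,\lfloor\log_2T\rfloor$, run an instance of Scout2 with $D=0$ and $N_k=\min\{S,\lfloor T/2^k\rfloor\}$ intermittent agents. Use $L=\lceil C_0\ln(SKT/\delta)\rceil$ in all instances. Instance $k$ handles occurrences $2^k,\dots,2^{k+1}-1$ of every context. At most $N_k$ contexts reach it, and they are matched to its agents in order of arrival. Its losses and activations are fixed in advance, and each agent is active at most $2^k$ times.

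By (18), its regret against every $\pi$ is
$$O\Big(L^{10}\sqrt{r(\pi)N_k(N_k+K)2^k}\Big)=O\Big(L^{10}\sqrt{r(\pi)(S+K)T}\Big).$$
A sum and a union bound over $k$ give the upper bound. For the lower bound, present the contexts cyclically, $\lfloor T/S\rfloor$ times each. The two simulations used for $r\ge2$ in the proof of Theorem 5 apply unchanged with $N=S$. ∎
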